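# CONDITIONAL LOWER BOUNDS FOR INCLUSION PROBLEMS OF REGULAR PATTERN AND CO-REGULAR PATTERN LANGUAGES

Claude

*Autonomous unpublished manuscript*

Abstract. We study the time needed to decide whether an intersection of regular pattern and co-pattern languages is included in a union of such languages. Fix a form of inclusion with $t\ge3$ terms, and let $n$ be their total length. Call a term *positive* if it is a pattern on the left or a co-pattern on the right. If at least two terms are positive, then the Strong Exponential Time Hypothesis (SETH) excludes time $O(n^{t-1-\varepsilon})$, over every alphabet with at least two letters. If exactly one term is positive and a co-pattern occurs on the left, SETH excludes time $O(n^{2-\varepsilon})$. For alphabets with at least $2k+1$ letters, where $k$ terms are not positive, we decide every form in time $O(n^{t-1}\log n)$, and the forms not covered by the lower bounds in linear time. Under SETH and over such alphabets, this determines the optimal exponent for 19 of the 21 forms tabulated by Terada.

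*Key words and phrases.* regular pattern, co-pattern, inclusion problem, conditional lower bound.

**1 Introduction.** A *regular pattern* is a string of constants and pairwise distinct variables. It generates the strings obtained by replacing every variable with a nonempty string. Inclusion between two such languages can be tested efficiently (Shinohara [10]). Over a large alphabet, a test against a union splits into tests against its members (Sato et al. [9]).

With a view to learning decision trees efficiently, Terada [11] allowed intersections as well, together with a restricted complement called a *co-pattern*. That paper tabulates syntactic criteria for 21 forms of inclusion with three or four terms. Most of the criteria range over maximal common instances of patterns, which are expensive to list (cf. Terada and Sato [12]). It is natural to ask whether they can be replaced by tests as fast as the test for one pattern against a union.

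The present paper shows that, under SETH, this is impossible for 17 of the 21 forms. More generally, consider a form with $t\ge3$ terms, of which $m$ are positive and $k=t-m$ are not.

- If $m\ge2$, then SETH excludes time $O(n^{t-1-\varepsilon})$. So does the weaker hypothesis that satisfiability of arbitrary formulas admits no exponential speed-up (Theorem 3.1).
- If $m=1$ and a co-pattern occurs on the left, then SETH excludes time $O(n^{2-\varepsilon})$ (Theorem 4.1).
- If the alphabet has at least $2k+1$ letters, then time $O(n^{t-1}\log n)$ always suffices, and linear time suffices outside the two cases above (Theorem 5.1).

The lower bounds hold over every alphabet with at least two letters. As an example, $L(p)\subseteq L(q_1)\cup\dots\cup L(q_k)$ takes linear time over a large alphabet. With $L(p_1)\cap L(p_2)$ on the left, the optimal exponent under SETH is $k+1$. In the second case above our bounds meet only for $t=3$, and this leaves two of Terada's forms unsettled.

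We know of no earlier superlinear lower bound for these inclusions with a fixed number of terms. When the number of strings is unbounded, it is NP-hard to find a sequence that contains some given subsequences and avoids others (Jiang and Li [6]). Tight SETH bounds are known for longest common subsequences (Abboud et al. [1], Bringmann and Künnemann [4]) and for intersections of general automata (Wehar [13]). The former were based on formula satisfiability by Abboud et al. [3].

We borrow the splitting of the inputs into groups from Williams [14], the heavy separators from [1, 4], and the crossing of two orders at OR gates from Abboud and Bringmann [2]. The main new device makes each pattern that must be *avoided* select an assignment of its own, and so add one to the exponent. Section 4 rests on testing whether *every* window of a text contains a given subsequence. Hardness for *some* window was proved by Kosche et al. [8].

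**2 Regular Patterns, Co-Patterns and Forms of Inclusion.** Let $\Sigma$ be a fixed finite alphabet containing $0$ and $1$, and let $\sharp\Sigma$ be its size. All patterns are regular. Each occurrence of $x$ stands for a new variable, and $\chi_l$ is a string of $l$ variables.

We write $l_p$ for the length of $p$ and $L(p)$ for its language. We write $S_1(p)$ for the set of strings of length $l_p$ in $L(p)$. The relation $p\preceq q$ means that $p$ arises from $q$ by a nonerasing substitution. If $p$ contains a constant, its *co-pattern* $p^c$ has length $l_p$ and language

$$L(p^c)=\{w\in\Sigma^+ \mid |w|\ge l_p,\ w\notin L(p)\}.$$

**Theorem 2.1 (Sato et al. [9])** *Suppose $\sharp\Sigma\ge 2k+1$. For patterns $p,q_1,\dots,q_k$ the following are equivalent:*

*(1) $S_1(p)\subseteq\bigcup_jL(q_j)$, (2) $L(p)\subseteq\bigcup_jL(q_j)$, (3) $p\preceq q_j$ for some $j$.*

An *inclusion* is a statement

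$$L(\pi_1)\cap\dots\cap L(\pi_i)\subseteq L(\tau_1)\cup\dots\cup L(\tau_j)\qquad(i,j\ge1),$$

where each *term* is a pattern or a co-pattern. Its *form* records how many patterns and co-patterns stand on each side. Patterns on the left and co-patterns on the right are *positive*, and the other terms are *negative*. We use the same words for the underlying patterns.

The numbers of positive and negative terms are $m$ and $k$, and $t=m+k$. The total length of the terms is $n$. The form is fixed, and time is measured on a word RAM. A *counterexample* is a string in the left side but not in the right side. The next lemma is immediate from the definitions.

**Lemma 2.2** *Let $\ell$ be the largest length of a term on the left, and suppose that no co-pattern on the right is longer than $\ell$. Then $w$ is a counterexample iff $|w|\ge\ell$, $w$ is generated by every positive pattern, and $w$ is generated by no negative pattern.*

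A *formula* has binary AND and OR gates and literals at its leaves. Its *size* $s$ is the number of leaves, and $v\le s$ is the number of inputs. SETH [5] implies that for no $\delta>0$ can satisfiability be decided in time $2^{(1-\delta)v}s^{O(1)}$, even for formulas in conjunctive normal form.

Our reductions use a finite set of auxiliary *symbols* with positive integer weights $\omega(Z)$, equal to $1$ unless specified. Number the symbols from $1$, and let $W$ be their number plus $5$. The $i$-th symbol $Z$ gets the *codeword*

$$\langle Z\rangle=00\,1^i\,0\,1^j,\qquad\text{where } j\ge1 \text{ is chosen so that } |\langle Z\rangle|+1=W\omega(Z).$$

Strings of symbols are encoded by concatenation.

**Lemma 2.3** *If two occurrences of codewords in a string overlap, then they are the same occurrence of the same codeword. In a concatenation of codewords and letters $1$, no codeword occurs other than those concatenated.*

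*Proof.* Every $0$ of a codeword, except the first, is followed by a $1$ of that codeword. So overlapping codewords start together, and then their first runs of $1$s identify them. The second assertion follows because codewords begin with $0$. ∎

**3 Inclusion Problem (1).** We first treat the forms with at least two positive terms.

**Theorem 3.1** *Fix a form with $t\ge3$ and $m\ge2$, and let $0<\varepsilon\le1$. If inclusions of this form can be decided in time $O(n^{t-1-\varepsilon})$, then satisfiability of formulas can be decided in time $2^{(1-\varepsilon/(t-1))v}s^{O(1)}$. In particular, SETH fails.*

The theorem is derived from the following lemma, whose proof takes up the rest of the section.

**Lemma 3.2** *Fix integers $2\le m\le h$. From a formula $\Phi$ one can construct, in time $2^{v/h}s^{O(1)}$, patterns $p_1,\dots,p_m,q_{m+1},\dots,q_h$ and an integer $\Lambda\le 2^{v/h}s^{O(1)}$ with the following properties, where $D=\bigcap_iL(p_i)-\bigcup_jL(q_j)$.*

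*(1) All the patterns except $p_1$ begin with a variable.*

*(2) If $\Phi$ is satisfiable, then $D$ contains a string of length exactly $\Lambda$.*

*(3) Otherwise $D$ contains no string of length at most $\Lambda$.*

*Proof of Theorem 3.1.* Put $h=t-1$. We use Lemma 3.2 with the given $m$ if $k\ge1$, and with $t-1$ in place of $m$ if $k=0$. We may assume $\Lambda\ge l_{p_1}$, since otherwise $\Phi$ is unsatisfiable.

Let $K$ be the largest length of the constructed patterns plus $2$. Replace $p_1$ by $p_1'=1^K0\,p_1$, and every other pattern $\pi$ by $x0\,\pi$. The strings of $L(p_1')$ are the strings $1^K0w$ with $w\in L(p_1)$. Since $\pi$ begins with a variable, such a string is in $L(x0\,\pi)$ iff $w\in L(\pi)$. Note that $p_1'$ is the longest of the new patterns.

A case of $k\ge1$. Add the negative pattern $r=1^{K-2}x0\,\chi_{\Lambda+1}$. It generates $1^K0w$ iff $|w|>\Lambda$, and $l_r=K+1+\Lambda\ge l_{p_1'}$. We now have $m$ positive and $k$ negative patterns. Put $p_1'$ on the left if the form has a pattern there, and otherwise put $r^c$ on the left. Distribute the rest over the remaining positive and negative places.

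Lemma 2.2 applies, with $\ell\le K+1+\Lambda$. Hence every counterexample is $1^K0w$ with $w\in D$ and $|w|\le\Lambda$. Conversely, every $w\in D$ of length $\Lambda$ yields a counterexample.

A case of $k=0$. Put $p_1'$ on the left and $(0\chi_{K+\Lambda+1})^c$ on the right, and use the other $t-2$ patterns for the remaining places. The language of this co-pattern contains $1^K0w$ iff $|w|>\Lambda$. The other co-patterns are shorter than $p_1'$. So the counterexamples are the strings $1^K0w$ with $w\in D$ and $|w|\le\Lambda$.

In both cases the inclusion fails iff $\Phi$ is satisfiable, and $n\le2^{v/(t-1)}s^{O(1)}$. ∎

We turn to Lemma 3.2. Each of the $h$ patterns will list the assignments to one group of inputs. A common instance of $p_1,\dots,p_m$ becomes short when parts of $p_1$ are hidden inside parts of the others. To be short enough, it must use up a fixed stock of spare list entries in every pattern other than $p_1$. The moments at which it does so decide which assignments meet.

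Assume $s\ge2$. Add dummy inputs if necessary, and split the inputs into groups $V_1,\dots,V_h$ of equal size. Each group has $N=2^{\lceil v/h\rceil}$ assignments, which we number modulo $N$. Put $d=s+2+h-m$ and $H=2s(s+1)$. We define weighted *items* $1,\dots,d-1$.

- Items $1,\dots,s$ are the leaves of $\Phi$ from left to right. They are weighted from the top down. The root has weight $s$. An OR gate passes its weight to both children. An AND gate gives its left child the number of leaves below that child, and gives the rest to its right child. Every node then weighs at least the number of its leaves and at most $s$.
- Item $s+1$ has weight $s-1$. Items $1,\dots,s+1$ are called *light*.
- For $m<j\le h$, the *heavy* item $\eta_j=s+1+j-m$ has weight $H$.

A pair $(i,e)$ *kills* a leaf if the literal at the leaf belongs to $V_i$ and is false under assignment number $e$ of $V_i$. For $j>m$, every pair $(j,e)$ also kills $\eta_j$. Nothing else is killed. Let $U$ be the total weight of the leaves belonging to $V_3,\dots,V_m$.

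The *second order* on the items is as follows. First comes $s+1$. Then come the leaves, read after exchanging the two children of every OR gate. Last come the heavy items, in increasing order. A *chain* is a set of items on which the second order agrees with the numerical order. Adding heavy items to a chain gives a chain.

**Lemma 3.3** *Fix $e_1,\dots,e_h$. The largest weight of a chain of light items killed by no $(i,e_i)$ is $s$ if the corresponding assignment satisfies $\Phi$, and is $s-1$ otherwise.*

*Proof.* The two orders agree on a pair of leaves iff their lowest common ancestor is an AND gate. So a chain below an OR gate lies below one child. The chains below an AND gate are the unions of chains below its children. By induction, a chain of true leaves below a node weighs at most as much as the node, and equality can be attained iff the node is true. Finally, $s+1$ is never killed and forms a chain with no leaf. ∎

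We use the following symbols:

- $A_\lambda$ and $B_\lambda$ for each item $\lambda$, both with the weight of $\lambda$;
- $R_2,\dots,R_m$, of weight $H$;
- $T_\lambda$ and $F_\lambda$ for $1\le\lambda\le d$;
- the *tags* $I_1,\dots,I_m$.

Each pattern is given by a list of *blocks*, which are short strings of symbols. We encode the blocks and put a variable after each one. In every pattern except $p_1$ we also put a variable in front. The lists are divided into *frames*, numbered $e=0,1,\dots$.

*The pattern $p_1$* has $3N$ frames, each consisting of *segments* $\lambda=1,\dots,d$.

- For $\lambda<d$, segment $\lambda$ of frame $e$ starts with the one-symbol blocks $A_\lambda$ and $B_\lambda$. The block $A_\lambda$ is omitted if $(1,e)$ kills $\lambda$.
- Segment $d$ starts with the one-symbol blocks $R_2,R_2,R_3,R_3,\dots,R_m,R_m$.
- The blocks just listed are called *bare*. In front of each bare block we insert $d$ blocks $I_1$, called *fillers*.
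- Every segment $\lambda$ ends with its *run*: the $d$ blocks $I_1T_\mu F_\mu$ for $\mu=\lambda+1,\dots,d,1,\dots,\lambda$, in this order.

*The pattern $p_2$* has $4N$ frames. Frame $e$ lists, in the second order, the blocks $I_2A_\lambda F_\lambda$ for the items $\lambda$ not killed by $(2,e)$. It ends with the *separator* $I_2R_2I_2$.

*The pattern $p_i$, $3\le i\le m$,* has $4N$ frames. Frame $e$ has one block for each leaf $\lambda$ belonging to $V_i$, in increasing order. This block is $I_iA_\lambda I_i$ if $(i,e)$ kills $\lambda$, and $I_iB_\lambda I_i$ otherwise. The frame ends with the separator $I_iR_iI_i$.

*The pattern $q_j$, $m<j\le h$,* has $4N+1$ frames. Frame $e$ consists of one-symbol blocks, called its *cells* $\lambda=1,\dots,d$. Cell $\lambda$ is $F_\lambda$ if $(j,e)$ kills $\lambda$, and $T_\lambda$ otherwise.

Finally, let $\Lambda_0$ be $l_{p_1}$ plus the sum of $|\langle b\rangle|-1$ over all blocks $b$ of $p_2,\dots,p_m$. Put

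$$G=H\bigl(4N(m-1)+N(h-m)\bigr)+3N(U+s-1),\qquad \Lambda=\Lambda_0-W(G+1).$$

The bounds on size and time in Lemma 3.2, and its assertion (1), are clear.

Let $w\in\bigcap_iL(p_i)$, and fix for each $p_i$ a substitution producing $w$. Every block of $p_i$ then occupies an interval of $w$. A block of $p_2,\dots,p_m$ *absorbs* a bare block if the bare block occupies exactly its middle codeword. The *gain* $\gamma$ is the total weight of the absorbed bare blocks.

**Lemma 3.4** *Blocks of different patterns $p_i$ are disjoint, except that a bare block may be absorbed. Moreover $|w|\ge\Lambda_0-W\gamma$.*

*Proof.* If two blocks overlap, then by Lemma 2.3 the first symbol of one of them occurs in the other at that place. A block that is not bare begins with a tag that no other pattern uses. A bare symbol occurs in $p_2,\dots,p_m$ only in the middle of a block. This proves the first assertion.

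Extend each block of $p_1$ by the next position of $w$. The extended blocks are disjoint and have total length $l_{p_1}$. The blocks of $p_2,\dots,p_m$ are also pairwise disjoint. Each of them meets the extended blocks at most in its own first position and, if it absorbs $Z$, in $|\langle Z\rangle|+1=W\omega(Z)$ further positions. Counting positions gives the inequality. ∎

For $j>m$, go through the segments of $p_1$ in order, keeping a counter $e_j$ that starts at $0$. A segment $\lambda<d$ is a *push for $j$* if its bare block $A_\lambda$ is absorbed by a block of $p_2$ and $(j,e_j)$ kills $\lambda$. We increase $e_j$ by one after each push for $j$ and after each segment $d$.

**Lemma 3.5** *If there are more than $N$ pushes for $j$, then $w\in L(q_j)$.*

*Proof.* We embed the cells of $q_j$ from left to right. The invariant is that, on reaching a segment $\lambda$, all cells before cell $\lambda$ of frame $e_j$ have been embedded by the end of the preceding run.

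If the segment is not a push, the last block $I_1T_\lambda F_\lambda$ of its run supplies cell $\lambda$. If it is a push, then cell $\lambda$ is $F_\lambda$, and the absorbing block supplies it. By Lemma 3.4 that block lies between the preceding run and the present one. The present run then supplies the next $d$ cells. In both cases the invariant is kept.

With more than $N$ pushes the counter reaches $4N+1$, so all cells are embedded. They come from different blocks, and each is preceded by the tag of its block. Also $p_1$ ends with a variable. Hence all variables of $q_j$ receive nonempty strings. ∎

**Lemma 3.6** *If $\Phi$ is unsatisfiable and $w\in D$, then $|w|>\Lambda$.*

*Proof.* By Lemma 3.4 it suffices to show $\gamma\le G$. Let $\beta$ be the number of separators that absorb nothing, plus the number of pushes at light items, summed over all $j$.

A block $R_i$ can be absorbed only by one of the $4N$ separators of $p_i$. A block $B_{\eta_j}$ is never absorbed, and each absorption of $A_{\eta_j}$ is a push for $j$. By Lemma 3.5, the blocks $R_i$ and the heavy items therefore contribute at most

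$$H\bigl(4N(m-1)+N(h-m)-\beta\bigr).$$

Call a frame of $p_1$ *bad* if it contains a push at a light item, or if a separator lies between two of its light bare blocks. Such a separator absorbs nothing, and it lies in this way in only one frame. So there are at most $\beta$ bad frames. The light items contribute at most $2s(s+1)=H$ in each of them.

Consider a frame $e_1$ of $p_1$ that is not bad. For $2\le i\le m$, the blocks of $p_i$ that absorb its light blocks come from a single frame $e_i$ of $p_i$. If there are no such blocks, choose $e_i$ arbitrarily. For $j>m$, the counter $e_j$ is constant over the light segments.

Let $C$ be the set of light items $\lambda$ such that $p_2$ absorbs $A_\lambda$ in this frame. The patterns $p_1$ and $p_2$ list the items in the two orders, so $C$ is a chain. No member of $C$ is killed by $(1,e_1)$ or $(2,e_2)$, since the two blocks exist. None is killed by $(j,e_j)$ with $j>m$, since there is no push. Let $C'$ consist of the members of $C$ that are also not killed by any $(i,e_i)$ with $3\le i\le m$.

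Take a leaf $\lambda$ belonging to $V_i$, $3\le i\le m$. If $(i,e_i)$ kills it, only $A_\lambda$ can be absorbed. If not, $B_\lambda$ may be absorbed, and $A_\lambda$ is absorbed only if $\lambda\in C'$. Any other light item contributes only if it is in $C'$. So the light items contribute at most $U+\omega(C')$ in this frame, which is at most $U+s-1$ by Lemma 3.3. Summing all contributions gives $\gamma\le G$. ∎

**Lemma 3.7** *If $\Phi$ is satisfiable, then $D$ contains a string of length $\Lambda$.*

*Proof.* Let $a_1,\dots,a_h\in\{0,\dots,N-1\}$ describe a satisfying assignment. For $2\le i\le h$, choose a set $J_i$ of $N$ frames of $p_1$. Take $(a_i-a_1)\bmod N$ of them among the first $N$ frames, and the rest among the last $N$. Put

$$e_1(e)=e,\qquad e_i(e)=e+\sharp\{e'\in J_i\mid e'<e\}.$$

For $e^*=N+a_1$ we have $e_i(e^*)\equiv a_i \pmod N$ for all $i$.

For each frame $e$ of $p_1$, let $C_e$ be a heaviest chain of light items killed by no $(i,e_i(e))$. We prescribe the following absorptions in frame $e$.

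- Frame $e_2(e)$ of $p_2$ absorbs $A_\lambda$ for $\lambda\in C_e$, and $A_{\eta_j}$ for those $j>m$ with $e\in J_j$.
- For $3\le i\le m$, each block of frame $e_i(e)$ of $p_i$, other than the separator, absorbs the bare copy of its middle symbol. If that symbol is $A_\lambda$, then $\lambda\notin C_e$, so there is no conflict with $p_2$.
- For $2\le i\le m$, the separator of frame $e_i(e)$ absorbs the first $R_i$. If $e\in J_i$, the separator of frame $e_i(e)+1$ absorbs the second $R_i$.

These prescriptions respect the order of the blocks in each pattern, and all separators absorb. By Lemma 3.3 their gain is at least $G+1$, the extra unit coming from frame $e^*$.

To build $w$, start from $p_1$ with $1$ substituted for every variable. When a block $I_iZZ'$ is to absorb a bare block $Z$, replace the $1$ before that $\langle Z\rangle$ by $\langle I_i\rangle$, and the $1$ after it by $\langle Z'\rangle$. Immediately before an absorbing block, the list of $p_i$ has a stretch of at most $d-1$ non-absorbing blocks, all from the same frame. Substitute these, in order, for the $1$s after the first fillers of the absorbed block.

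Consecutive blocks of $p_i$ are now separated by at least one filler, so $w\in\bigcap_iL(p_i)$. A non-absorbing block $b$ adds $|\langle b\rangle|-1$ letters. A block absorbing $Z$ adds $W\omega(Z)$ fewer. Hence $|w|=\Lambda_0-W\gamma\le\Lambda$. Append $1$s to reach length $\Lambda$.

It remains to show $w\notin L(q_j)$. By Lemma 2.3, it suffices to check that the cells of $q_j$ do not form a subsequence of the symbols written in $w$. Match them greedily. We claim that the matching enters each segment $\lambda$ waiting for cell $\lambda$ of frame $e_j$, where $e_j$ is the counter defined before Lemma 3.5.

Before the run, the segment contains no symbol $T_\mu$. It may contain symbols $F_\mu$ with $\mu\ne\lambda$ from non-absorbing blocks, and these are ignored. They are followed by $F_\lambda$ exactly when $p_2$ absorbs $A_\lambda$.

- If the segment is not a push, nothing is matched until the last block of the run, which supplies exactly one cell.
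- If it is a push, $F_\lambda$ is matched, and each block of the run supplies exactly one more cell.

This proves the claim. By induction on $e$, the counter equals $e_j(e)$ throughout the light segments of frame $e$. These are not pushes, by the choice of $C_e$. So the only pushes for $j$ are the $N$ absorptions of $A_{\eta_j}$. The counter ends at $4N$, and the last frame of $q_j$ is not matched. ∎

Lemmas 3.6 and 3.7 complete the proof of Lemma 3.2.

**4 Inclusion Problem (2).** We next allow only one positive term. The hardness now comes from the length condition in the semantics of a co-pattern.

**Theorem 4.1** *Fix a form with $t\ge3$ and $m=1$ that has a co-pattern on the left, and let $\varepsilon>0$. If inclusions of this form can be decided in time $O(n^{2-\varepsilon})$, then SETH fails.*

Take a formula in conjunctive normal form with clauses $1,\dots,d$. Split its inputs into two halves with $N=2^{\lceil v/2\rceil}$ assignments each, numbered modulo $N$. Let $\alpha_e$ and $\beta_e$ be the sets of clauses not satisfied by assignment $e$ of the first and of the second half, respectively. The formula is satisfiable iff $\alpha_e\cap\beta_{e'}=\emptyset$ for some $e,e'$.

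We use the symbols $R$ and $T_\lambda,F_\lambda$ for $1\le\lambda\le d+1$. The string $Y_e$ consists of *steps* $\lambda=1,\dots,d$, followed by $R$. Step $\lambda$ is

$$F_\lambda\,T_{\lambda+1}F_{\lambda+1}\,T_\lambda F_\lambda,$$

with the first $F_\lambda$ omitted unless $\lambda\in\alpha_e$. The string $Q_e$ consists of cells $\lambda=1,\dots,d+1$, followed by $R$. Cell $\lambda$ is $F_\lambda$ if $\lambda\in\beta_e$, and $T_\lambda$ otherwise.

**Lemma 4.2** *$Q_{e'}$ is a subsequence of $Y_e$ iff $\alpha_e\cap\beta_{e'}\neq\emptyset$.*

*Proof.* If the sets are disjoint, greedy matching finds exactly cell $\lambda$ in step $\lambda$, and never finds cell $d+1$. Suppose that $\lambda$ is in both sets. Take cell $\mu$ from step $\mu$ for $\mu<\lambda$. Take cell $\lambda$ from the first symbol of step $\lambda$. Take cell $\mu+1$ from step $\mu$ for $\mu\ge\lambda$. ∎

*Proof of Theorem 4.1.* Encode $Y_e$ with a letter $1$ after each codeword. Pad the results with $1$s to strings $y_e$ of a common length $M=d^{O(1)}$. Put

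$$y=1^My_0\,1^My_1\cdots1^My_{2N-1}\,1^M,\qquad g=2NM+1,\qquad \ell=(2N+1)M+2g.$$

Let $Z_1\cdots Z_z=Q_0Q_1\cdots Q_{N-1}$, and define

$$p=x\,y\,x,\qquad q=\chi_g\,\langle Z_1\rangle\,x\,\langle Z_2\rangle\,x\cdots x\,\langle Z_z\rangle\,\chi_g,\qquad r=1^\ell .$$

Then $l_p,l_q\le\ell$. Use $p$ as the positive pattern. Use $q$ and $k-1\ge1$ copies of $r$ as the negative patterns, with one $r^c$ on the left. By Lemma 2.2, the counterexamples are the strings of $L(p)-L(q)$ of length at least $\ell$.

A string of $L(p)$ longer than $\ell$ can be trimmed at its ends to a string of $L(p)$ of length $\ell$. If the trimmed string is in $L(q)$, so is the original. Hence only the strings $uyu'$ of length $\ell$ matter. For these $|u|+|u'|=g+1$.

Call a factor of $y$ of length $(2N+1)M$ a *window*. Deleting $g$ letters at each end of $uyu'$ leaves a window, and every window arises in this way. So the inclusion holds iff every window contains $\langle Z_1\rangle,\dots,\langle Z_z\rangle$ in order, with nonempty gaps between them.

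Suppose that the formula is unsatisfiable. Every window contains $N$ complete strings $y_e$. By Lemma 4.2, we can embed $Q_0,\dots,Q_{N-1}$ in them, one in each. So the inclusion holds.

Suppose that $\alpha_e\cap\beta_{e'}=\emptyset$ with $0\le e'<N$. Put $i=(e-e')\bmod N$, and take the window $1^My_i\cdots1^My_{i+N-1}1^M$. By Lemma 2.3 it has exactly $N$ occurrences of $\langle R\rangle$, and an embedding must use them all. This forces $Q_{e'}$ into $Y_{i+e'}=Y_e$, contrary to Lemma 4.2. So the inclusion fails.

Since $n\le 2^{v/2}d^{O(1)}$, the theorem follows. ∎

**5 Inclusion Problem (3).** We finish with upper bounds for arbitrary forms over large alphabets.

**Theorem 5.1** *Fix a form with $t\ge3$, and suppose $\sharp\Sigma\ge2k+1$.*

*(1) Inclusions of this form can be decided in time $O(n^{t-1}\log n)$, and in time $O(n^{t-1})$ if there is no co-pattern on the left.*

*(2) They can be decided in time $O(n)$ if $m=0$, or if $m=1$ and there is no co-pattern on the left.*

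The proof uses the lemmas below. Let $\diamond$ be a new letter, and put $\Gamma=\Sigma\cup\{\diamond\}$.

**Lemma 5.2** *Under the hypothesis of Theorem 5.1, an inclusion holds over $\Sigma$ iff it holds over $\Gamma$.*

*Proof.* A counterexample over $\Sigma$ is one over $\Gamma$. Let $w$ be a counterexample over $\Gamma$, and turn it into a pattern $\hat w$ by replacing each $\diamond$ with a new variable. A pattern $q$ over $\Sigma$ generates $w$ iff $\hat w\preceq q$. By Theorem 2.1, some $w'\in S_1(\hat w)$ is generated by no negative pattern. It has the length of $w$, and it is generated by every positive pattern that generates $w$. So $w'$ is a counterexample. ∎

From now on all languages are over $\Gamma$. Write $q[i..j]$ for a factor of $q$, and let $L(q[1..0])$ contain only the empty string. For a string $u$, let $j_q(u)$ be the largest $j$ with $u\in L(q[1..j])$, or $-1$ if there is none. Then $u\in L(q)$ iff $j_q(u)=l_q$.

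These numbers are the states of a deterministic automaton, a chain of Knuth–Morris–Pratt automata [7]. Call a state $j\ge0$ *waiting* if $q[1..j]$ contains a variable and $q[j+1]$ is a constant or does not exist. Its *root* $\rho$ is the position of the last variable in $q[1..j]$. Its *target* $B$ is the maximal string of constants following position $\rho$. The target is *closing* if a variable follows it. On a letter $a$, the next state $\delta(j,a)$ is as follows.

- A waiting state goes to $\rho+i$, where $i$ is the length of the longest prefix of $B$ that is a suffix of $q[\rho+1..j]\,a$.
- Any other state $j\ge0$ goes to $j+1$ if $q[j+1]$ is a variable or equals $a$, and to $-1$ otherwise.
- The state $-1$ stays fixed. We regard it as its own root, with no target.

The first rule is correct because $L(q[1..\rho])$ is closed under appending letters. The automaton can be built in linear time, and always $\delta(j,a)\le j+1$. A run never returns below a variable position it has reached. So only waiting states and $-1$ lie on cycles, and all states of a cycle have the same root.

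For a co-pattern $r^c$ of length $l$, add states $E_0,\dots,E_l$ to the automaton of $r$. Every letter leads from $E_i$ to $E_{i-1}$ for $i\ge1$. Add a nondeterministic transition on $a$ from $j$ to $E_i$ whenever $\delta(j,a)+i<l\le j+1+i$. Only $E_0$ is accepting.

**Lemma 5.3** *A string $u$ leads from $j$ to $E_i$ iff $\delta(j,u)+i<l\le j+|u|+i$. In particular, the automaton accepts $L(r^c)$.*

*Proof.* Follow the deterministic run on $u$, and consider the sum of $i$, the current state and the number of unread letters. This sum never increases. It starts at $j+|u|+i$ and ends at $\delta(j,u)+i$. A switch to the new states that ends in $E_i$ is allowed exactly at a step where the sum drops from at least $l$ to less than $l$. For the last assertion take $j=i=0$. ∎

Consider a product of a fixed number of these automata. Its cycles avoid the states $E_i$. Let $C$ be a strongly connected component containing a cycle. In each coordinate, all states of $C$ have the same root and target.

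**Lemma 5.4** *Let $u\in\Sigma^*$. Some path inside $C$ is labelled $ua$, for some letter $a$, iff $u$ contains no closing target of $C$ as a factor.*

*Proof.* If $u$ contains a closing target, then reading $ua$ passes the variable after that target, and so leaves $C$.

For the converse, let $o$ be the tuple of roots. We first show $o\in C$. Take $g\in C$ and a cycle at $g$ with label $y$. The letter $\diamond$ leads from $g$ to $o$. No power of $y$ contains a closing target. So, for a power of $y$ longer than all targets, the state reached from $o$ or from $g$ depends only on the last letters read. That power therefore leads from $o$ to $g$, and $o\in C$. If $u$ contains no closing target, then $u\diamond$ leads from $o$ to $o$. ∎

The next lemma saves a factor $n$ by keeping one positive pattern out of the product.

**Lemma 5.5** *Let $t\ge3$. Suppose we are given a pattern $p$ and at most $t-1$ further conditions, each of the type $w\in L(q)$, $w\notin L(q)$ or $w\in L(r^c)$, with at most one of the last type. Whether some $w\in L(p)$ meets all the conditions can be decided in time $O(n^{t-1}\log n)$. If the last type is absent, time $O(n^{t-1})$ suffices.*

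*Proof.* If $p$ has no variable, test $w=p$. Otherwise write $p=y_0\,x\,y_1\cdots x\,y_z$ with $y_i\in\Sigma^*$. Put $P_i=L(y_0x\cdots y_{i-1}x)$ for $1\le i\le z$. Then $P_i\Gamma\subseteq P_i$ and $P_{i+1}=P_iy_i\Gamma^+\subseteq P_i$.

Form the product automaton of the further conditions. It has $O(n^{t-1})$ states. Let $f(g)$ be the largest $i$ such that a string of $P_i$ leads from the initial state to $g$, or $0$ if there is none. The answer is positive iff $y_z$ leads from some $g$ with $f(g)=z$ to an accepting state.

The function $f$ is the least one satisfying the following rules, for all letters $a$.

(i) If $y_0a$ leads from the initial state to $g'$, then $f(g')\ge1$.

(ii) If $a$ leads from $g$ to $g'$, then $f(g')\ge f(g)$.

(iii) If $1\le i<z$, $f(g)\ge i$, and $y_ia$ leads from $g$ to $g'$, then $f(g')\ge i+1$.

By (ii), rule (iii) is needed only for $i=f(g)$. Also by (ii), $f$ is constant on each strongly connected component.

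In time $O(n^2)$, tabulate $\delta(j,y_i)$ for every state $j$ of every factor automaton and every $i$. Within the same time, tabulate for every closing target $B$ and every $i$ the first $i'\ge i$ such that $y_{i'}$ contains $B$ or $i'=z$.

Apply (i), and then process the components in topological order. The states with a coordinate $E_i$ come last, in decreasing order of $i$. A component $C$ first receives the largest value $i$ sent to it so far. If $i\ge1$ and $C$ contains a cycle, Lemma 5.4 shows that the rules inside $C$ raise this value to the first $i'\ge i$ such that $y_{i'}$ contains a closing target of $C$ or $i'=z$. The second table gives $i'$ in constant time.

We then apply (ii) and (iii) once from each state of $C$, for each letter. By the first table and Lemma 5.3, each application reaches at most one single state and one interval of states $E_i$ with the other coordinates fixed. Both are found in constant time. For each tuple of the other coordinates, a segment tree records such interval updates, and later returns the value of a state, in time $O(\log n)$ each. No trees are needed without a co-pattern. The final test takes constant time per state. ∎

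*Proof of Theorem 5.1.* By Lemma 5.2 we may work over $\Gamma$. Among the co-patterns on the left, keep a longest one, $r^c$. For each of the others we need only require that its underlying pattern does not generate $w$.

Sort the co-patterns on the right by length as $s_1^c,\dots,s_e^c$. A string $w$ avoids all their languages iff, for some $0\le i\le e$,

$$w\in L(s_1)\cap\dots\cap L(s_i),\qquad\text{and } w\notin L(\chi_{l_{s_{i+1}}}) \text{ if } i<e.$$

This gives $e+1$ problems with at most $t$ conditions each. If a problem requires membership in some pattern language, Lemma 5.5 solves it.

Otherwise the co-pattern $r^c$ is present, and it suffices to test the string $\diamond^{l_r}$. Indeed, this string is in $L(r^c)$, and a pattern that generates it generates every string of length at least $l_r$. This proves (1), and also (2) for $m=0$.

In the remaining case of (2), the inclusion is $L(p)\subseteq\bigcup_jL(q_j)$. By Theorem 2.1, it suffices to run the automata of the $q_j$ on $p$ with its variables replaced by $\diamond$. ∎

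**Corollary 5.6** *Assume SETH and $\sharp\Sigma\ge2k+1$. For the forms in Tables 1–3 of [11], with no restriction on the lengths of the terms, the infimum of the exponents $c$ such that time $O(n^c)$ suffices is as shown in Table 1.*

| left side \ right side | $q$ | $q^c$ | $q_1,\ q_2$ | $q_1,\ q_2^c$ | $q_1^c,\ q_2^c$ |
|---|---|---|---|---|---|
| $p$ | | | 1 | 2 | 2 |
| $p^c$ | | | 1 | 2 | 2 |
| $p_1,\ p_2$ | 2 | 2 | 3 | 3 | 3 |
| $p_1,\ p_2^c$ | 2 | 2 | in $[2,3]$ | 3 | 3 |
| $p_1^c,\ p_2^c$ | 1 | 2 | 1 | in $[2,3]$ | 3 |

Table 1: Optimal Exponents

One entry appears to conflict with [11, Lemma 3.5]. That lemma assumes $l_{q_1}\le l_{q_2}\le2l_p$. It states that $L(p)\subseteq L(q_1^c)\cup L(q_2^c)$ holds iff $l_{q_1}\le l_p$ and the three patterns have no common instance. For patterns containing variables, this could be read off from their lengths and their constant prefixes and suffixes.

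However, the criterion is not sufficient. It holds for $p=q_1=1x$ and $q_2=0xx$, while $11$ is a counterexample. One must also require that $p$ and $q_1$ have no common instance shorter than $q_2$, and this is the condition that Theorem 3.1 shows to be hard to test.
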